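# Local Optimality of a Simultaneous Perturbation Actor–Critic Algorithm Without Conditions on the Critical Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—An actor–critic algorithm based on simultaneous perturbation stochastic approximation is studied for discounted Markov decision processes with finitely many states and compact action sets. Only continuous differentiability of the data is assumed. The policies are shown to converge almost surely to the Kuhn–Tucker set itself, rather than to a neighborhood of it. Under an explicit condition on the gains, they converge to a set from which no path of nonincreasing cost leads to a better policy, and the cost converges at a polynomial rate. If there are finitely many locally optimal values, every limit point is locally optimal. No analyticity, definability, strict saddle or Sard-type hypothesis is used. The condition on the gains is shown to be sharp in the worst case for each policy dimension and each Hölder exponent of the gradient.**

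***Index Terms*—Actor–critic algorithms, degenerate saddle points, Markov decision processes, reversible Markov chains, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

When the transitions of a Markov decision process (MDP) can be simulated but not computed, policy iteration may be replaced by two coupled stochastic approximations [11]. A critic evaluates the current policy while an actor improves it. With a continuum of actions the actor is usually a gradient search, and one must ask where that search ends.

In [2], Bhatnagar and Kumar propose an SPSA actor that needs two simulations per state. Their Theorem 1 asserts that, for continuously differentiable data and a small perturbation size, the policies converge to an $\epsilon$-neighborhood of the Kuhn–Tucker set $M$. This set contains saddle points and maxima, and local optimality is argued only informally. Moreover, the recursion of [2] needs repair, since it can stall far from $M$ (Proposition 1 below). In [12], a related scheme is analyzed under stronger smoothness conditions. The bounds there concern the averaged gradient norm.

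In [16], and later in [15], [18], stochastic approximation is shown to avoid linearly unstable equilibria. In [4], [17], convergence to local minimizers is obtained for constrained and nonsmooth problems, using tame geometry and an active strict saddle property. In [10], degenerate saddles of finite order are treated in one dimension. None of these results covers a general $C^1$ objective. Such an objective need not even be constant on a connected set of critical points [23].

In [7], [14], logarithmically slow annealing gives convergence to a global minimum, but in probability. Global optima can also be found by searching entire action sets. Our subject is the almost sure behavior of the current iterate of a local gradient search.

In this note, we modify the algorithm of [2], keeping its two simulations per state, its projection and its linear storage. Let $D$ be the dimension of the policy vector. The actor step size is $n^{-\kappa+o(1)}$, the perturbation size is $n^{-\gamma+o(1)}$, and $\theta=\kappa-2\gamma$. Under the smoothness assumption of [2] alone, Theorem 1 gives the following with probability one.

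1. The policies converge to $M$.
2. If $\kappa+(2D-1)\theta<1$, they converge to a connected component of a sublevel set of the cost on which the cost is constant. The cost converges at rate $n^{-\theta+o(1)}$, and lies within that distance of the cost of a locally optimal policy.
3. If also the locally optimal values are finite in number, every limit point is locally optimal.

For $\nu$-Hölder gradients, $2D-1$ improves to $1+2(D-1)/(1+\nu)$. Neither number can be lowered, and no local search can dispense with an extra hypothesis in the third statement. To our knowledge, the second and third statements are new even for one state, that is, for minimizing a single function.

The main device is a schedule that lowers the gains abruptly at random times. At a random time the actor is very likely near the bottom of a well, and the abrupt decrease then confines it there. The other tools are borrowed. Comparison with reversible dynamics through relative entropy appears in [3], hitting time analysis of such dynamics in [24], and path counting in [5]. That the noise of SPSA acts as a temperature is observed in [14]. Our limit sets are the continuous analog of the local minima of [8].

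Section II describes the model and the algorithm, and Section III proves the main theorem. Section IV gives the counterexamples. Section V concludes.

## II. Framework and Algorithm

Let $S=\{1,\ldots,s\}$ be the state space. Action $a$ in state $i$ leads to state $j$ with probability $p(i,j,a)$, at cost $K(i,a,j)\ge0$. The discount factor is $\alpha\in(0,1)$. As in [2], each action set is a rectangle in $\mathbb R^N$, which we rescale to $[0,1]^N$. Using a known bound on the costs, we also arrange that $K\le(1-\alpha)^2/s$.

A stationary policy is a point $\pi=(a_1,\ldots,a_s)$ of $B=[0,1]^D$, where $D=sN$. The map $\Gamma$ projects each coordinate onto $[0,1]$. Topological terms are relative to $B$.

*Assumption (A):* The functions $K(i,\cdot,j)$ and $p(i,j,\cdot)$ are continuously differentiable.

Under (A) alone, set $\nu=0$. If the derivatives are Hölder continuous, $\nu\in(0,1]$ may instead be their exponent. Define
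$$q=1+\frac{2(D-1)}{1+\nu}. \tag{1}$$

Let $P_\pi$ and $V_\pi$ be the transition matrix and value function of $\pi$, and put
$$J(\pi)=\sum_iV_\pi(i),\qquad W_\pi=(I-\alpha P_\pi^{\top})^{-1}\mathbf 1,$$
$$Q_i(a,V)=\sum_jp(i,j,a)\big(K(i,a,j)+\alpha V(j)\big).$$
Subtracting the evaluation equations of two policies gives
$$V_{\pi'}-V_\pi=(I-\alpha P_{\pi'})^{-1}\big(Q_i(a_i',V_\pi)-V_\pi(i)\big)_{i\in S}. \tag{2}$$
This yields the policy gradient formula (cf. [19])
$$\nabla^iJ(\pi)=W_\pi(i)\,\nabla_aQ_i(a_i,V_\pi), \tag{3}$$
where $\nabla^i$ is the gradient in $a_i$. By (2), $\nabla^iV_\pi(i)$ is a positive multiple of the same vector. Hence the Kuhn–Tucker set $M$ of [2] is the Kuhn–Tucker set of $J$ on $B$.

A policy $\pi$ is *locally optimal* if $V_\pi\le V_{\pi'}$ componentwise for all $\pi'$ near $\pi$.

*Lemma 1:* A policy is locally optimal if and only if it is a local minimum of $J$.

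*Proof:* Let $\pi$ be a local minimum of $J$. Varying only $a_i$ in (2) shows that $Q_i(a,V_\pi)\ge V_\pi(i)$ for $a$ near $a_i$. The inverse in (2) has nonnegative entries, so $V_{\pi'}\ge V_\pi$ near $\pi$. The converse follows by summation. ■

We call $\mathcal C\subset B$ a *terminal set* if $J$ has a constant value $v$ on $\mathcal C$ and $\mathcal C$ is a connected component of $\{J\le v\}$. Any path from $\mathcal C$ to a better policy must pass through a worse one. A saddle point with a descending path, however flat or irregular, belongs to no terminal set.

Fix exponents with
$$\tfrac34\le2\gamma<\kappa<1,\qquad\theta=\kappa-2\gamma. \tag{4}$$
The algorithm runs in stages $k=1,2,\ldots$. Put $m_k=2^{k^2/(\kappa-\gamma)}$ and
$$c_k=m_k^{-\kappa},\quad\delta_k=m_k^{-\gamma},\quad h_k=\frac{c_k}{\delta_k}=2^{-k^2},\quad T_k=\frac{c_k}{\delta_k^2}=m_k^{-\theta},\quad b_k=h_k^{2/3}.$$
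Stage $k$ consists of the iterations $n_k\le n<n_{k+1}$, with $n_1=0$. Its length is drawn uniformly from the integers in $[m_k,2m_k]$, independently of everything else. Thus $m_k=n^{1+o(1)}$ throughout stage $k$. We omit the index $k$ when the stage is fixed.

Initialize $\pi(0)=0$, $V_0=0$ and $W_0=\mathbf 1/(1-\alpha)$. At iteration $n$, do the following independently for each state $i$. Draw independent vectors $\Delta_i(n)$ and $\zeta_i(n)$, uniform on $\{-1,1\}^N$ and $[-1,1]^N$ respectively. For $r=1,2$, simulate a next state $\eta^r_n(i)$ under the action
$$\pi_i^r(n)=\Gamma\big(a_i(n)+T\zeta_i(n)+(-1)^r\delta\Delta_i(n)\big),$$
and set $Y_n^r(i)=K(i,\pi_i^r(n),\eta_n^r(i))+\alpha V_n(\eta_n^r(i))$. Then draw $\xi_i(n)\in\{-2,2\}$ with conditional mean $W_n(i)(Y_n^1(i)-Y_n^2(i))$. The updates are
$$a_i^j(n+1)=\Gamma\Big(a_i^j(n)+c\,\frac{\xi_i(n)}{2\delta\Delta_i^j(n)}\Big), \tag{5}$$
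$$V_{n+1}(i)=V_n(i)+b\big(Y_n^1(i)-V_n(i)\big), \tag{6}$$
$$W_{n+1}(j)=W_n(j)+b\Big(1+\alpha\sum_iW_n(i)1\{\eta_n^1(i)=j\}-W_n(j)\Big). \tag{7}$$

By induction, $V_n(i)$ and $Y_n^r(i)$ lie in $[0,(1-\alpha)/s]$, while $W_n\ge0$ has sum $s/(1-\alpha)$. The prescribed mean of $\xi_i(n)$ therefore lies in $[-1,1]$, and each of its two values has probability at least $1/4$.

Update (5) reads $\pi(n+1)=\Gamma(\pi(n)+h\sigma(n))$ with $\sigma(n)\in\{-1,1\}^D$. The actor thus moves on the nested grids $G_k=B\cap h_k\mathbb Z^D$.

*Remark:* Unlike [2], the actor compares two fresh one-step returns under a common critic. The offset $T\zeta_i(n)$ is a second smoothing, as in [6]. Recursion (7) estimates the weights in (3) by a forward temporal difference rule (cf. [9]). Rounding to $\xi_i(n)$ adds no bias and fixes the size of each step. A different SPSA scheme with bounded steps is studied in [22].

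## III. Convergence Analysis

Below, $C$ denotes positive constants that depend only on the MDP and the exponents. Statements about stage $k$ are for all sufficiently large $k$. Let $\mathcal F_n$ be the history before iteration $n$.

For Lipschitz $f$ on $[0,1]^N$, define $\tilde f(a)=E f(\Gamma(a+T\zeta))$ on $\mathbb R^N$. Each partial derivative of $\tilde f$ is an averaged difference quotient of $f\circ\Gamma$ with spacing $2T$. Hence $\nabla\tilde f$ is bounded and $O(1/T)$-Lipschitz. If $f$ is $C^1$, then uniformly on the cube
$$\partial_j\tilde f(a)=\Pr(0<a^j+T\zeta^j<1)\,\partial_jf(a)+o(1).$$

Smooth the transition probabilities and the expected one-step costs in this way. This gives an MDP with quantities $\tilde P_x,\tilde Q_i,\tilde V_x,\tilde W_x$, defined for all $x\in\mathbb R^D$. Let $F(x)=\sum_i\tilde V_x(i)$. The maps $\tilde V,\tilde W,F$ are Lipschitz uniformly in $k$, and $\nabla F$ is $O(1/T)$-Lipschitz. By (3), uniformly for $x\in B$,
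$$|F(x)-J(x)|\le CT,\qquad\partial_lF(x)=\lambda_l(x)\,\partial_lJ(x)+o(1),\quad\lambda_l(x)\in[\tfrac12,1]. \tag{8}$$

*Lemma 2:* Fix the stage lengths, and let $e_n=\|V_n-\tilde V_{\pi(n)}\|_\infty+\|W_n-\tilde W_{\pi(n)}\|_1$. In stage $k$,
$$E[e_n^2\mid\mathcal F_{n_k}]\le C\big((1-(1-\alpha)b)^{n-n_k}+b\big).$$

*Proof:* The error $z_n=V_n-\tilde V_{\pi(n)}$ satisfies
$$z_{n+1}=\big((1-b)I+b\alpha\tilde P_{\pi(n)}\big)z_n+b\varepsilon_{n+1}+O(b\delta+h),$$
where the $\varepsilon_n$ are bounded martingale differences. Define $u_{n_k}=0$ and $u_{n+1}=(1-b)u_n+b\varepsilon_{n+1}$. Orthogonality gives $E[\|u_n\|^2\mid\mathcal F_{n_k}]\le Cb$. Also,
$$\|z_{n+1}-u_{n+1}\|_\infty\le(1-(1-\alpha)b)\|z_n-u_n\|_\infty+b\|u_n\|_\infty+C(b\delta+h).$$
Iterate and apply Minkowski's inequality. Since $\delta\le\sqrt b=h/b$, the bound for $z_n$ follows. The proof for $W_n$ is the same, with $\tilde P^{\top}$ and the $\ell^1$ norm. ■

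We next define a *reference chain* $X(n)$ with the same stages. For $x\in G_k$ and $\sigma\in\{-1,1\}^D$, let
$$\omega(x,\sigma)=\exp\big(-2F(x+h\sigma/2)/T\big),\qquad\mu(x)=\sum_\sigma\omega(x,\sigma).$$
From $x$, the chain selects $\sigma$ with probability $\omega(x,\sigma)/\mu(x)$ and moves to $x'=\Gamma(x+h\sigma)$.

Let $\sigma'$ equal $\sigma$ in the coordinates where the projection acts, and $-\sigma$ in the others. The map $(x,\sigma)\mapsto(x',\sigma')$ is an involution that preserves $x+h\sigma/2$. Thus the chain is reversible with respect to $\mu$ within a stage. It can reach $0$, and from there any grid point, because each coordinate can wait at $0$. So it is irreducible. Its Dirichlet form is
$$\mathcal E(g)=\tfrac12\sum_{x,\sigma}\omega(x,\sigma)\big(g(\Gamma(x+h\sigma))-g(x)\big)^2.$$
Since $h=\delta T$, (8) and Taylor's formula give
$$\omega(x,\sigma)\asymp\mu(x)\asymp e^{-2J(x)/T}, \tag{9}$$
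$$\omega(x,\sigma)/\mu(x)=2^{-D}\big(1-\delta\,\sigma\cdot\nabla F(x)+O(\delta^2)\big), \tag{10}$$
where $\asymp$ denotes equality up to constant factors.

*Lemma 3:* Given the history at the start of stage $k$, consider the joint law of all later stage lengths and policies. Its total variation distance from that of the reference chain started at $\pi(n_k)$ is at most a deterministic $\epsilon_k\to0$.

*Proof:* It suffices to prove a uniform bound for fixed stage lengths. Given $\mathcal F_n$ and $\Delta_i(n)=v$, the mean of $Y_n^1(i)-Y_n^2(i)$ is
$$H_i(v)=\tilde Q_i(a_i-\delta v,V_n)-\tilde Q_i(a_i+\delta v,V_n)=-2\delta\,v\cdot\nabla_a\tilde Q_i(a_i,V_n)+O(\delta^2/T).$$
The function $H_i$ is odd and $\sigma_i(n)=\xi_i(n)\Delta_i(n)/2$. Therefore $\sigma_i(n)=v$ has conditional probability $2^{-N}(1+W_n(i)H_i(v)/2)$. Multiplying over states and using (3),
$$\Pr(\sigma(n)=\sigma\mid\mathcal F_n)=2^{-D}\big(1-\delta\,\sigma\cdot\nabla F(\pi(n))+O(\delta e_n+\delta^2/T)\big).$$
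The relative entropy of this law with respect to (10) is at most its $\chi^2$ divergence, which is $O(\delta^2e_n^2+\delta^4/T^2)$. By Lemma 2, the expected sum over a stage is at most
$$C\big(\delta^2/b+m\delta^2b+m\delta^4/T^2\big).$$
These three terms are powers of $m$, with exponents
$$-2\gamma+\tfrac23(\kappa-\gamma),\qquad1-2\gamma-\tfrac23(\kappa-\gamma),\qquad1-4\gamma+2\theta.$$
All are negative, because (4) gives $3/8\le\gamma<\kappa-\gamma<5/8$ and $\theta<1/4$. By the chain rule and convexity, the relative entropy of the entire future is bounded by the tail of a convergent series. Pinsker's inequality completes the proof. ■

For the next three lemmas, run the stage-$k$ reference chain from an arbitrary point, continuing past the end of the stage if necessary. Denote its path by $X_0,X_1,\ldots$.

*Lemma 4:* With probability at least $1-e^{-k^3}$,
$$J(X_{t'})\le J(X_t)+k^3T\quad\text{for all }0\le t\le t'\le2m_k. \tag{11}$$

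*Proof:* By reversibility, the probability of going from $x$ to $y$ in any given number of steps is at most $\mu(y)/\mu(x)$. If $J(y)>J(x)+k^3T$, this is at most $Ce^{-2k^3}$ by (9). There are only $2^{O(k^2)}$ triples $(t,t',y)$. ■

*Lemma 5:* Let $A,Z\subset G_k$ be nonempty and disjoint, and let $J$ vary by at most $T$ on $A$. Suppose $\Lambda\ge1$ and
$$\sum_{x\in A}\mu(x)g(x)^2\le\Lambda\,\mathcal E(g)\quad\text{whenever }g=0\text{ on }Z.$$
Then the expected number of visits to $A$ before hitting $Z$ is at most $Ck^2\Lambda$.

*Proof:* For $x,y\in A$, let $\Phi(x,y)$ be the probability, starting at $x$, that the next visit to $A$ is at $y$ and precedes $Z$. Path reversal shows that $\Phi$ is self-adjoint in $L^2(A,\mu)$.

Extend a function $g$ on $A$ to $\bar g$, equal to zero on $Z$ and harmonic off $A\cup Z$. Then $\mathcal E(\bar g)=\langle g,(I-\Phi)g\rangle_\mu$. Hence the largest eigenvalue of $\Phi$ is at most $1-1/\Lambda$. Since $\Phi$ has nonnegative entries, this also bounds its norm. Thus
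$$(\Phi^t\mathbf 1)(x)\le\sqrt{\mu(A)/\mu(x)}\;e^{-t/\Lambda}\le C2^{Dk^2/2}e^{-t/\Lambda}.$$
The left side is the probability of at least $t$ further visits. Sum the minimum of this bound and $1$ over $t$. ■

Let $U_k(x)$ be the component containing $x$ of the open set $\{J<J(x)+T_k\}$. Call $x$ *settled* at stage $k$ if
$$J\ge J(x)-3k^3T_k\quad\text{on }U_k(x).$$
The following is the key estimate.

*Lemma 6:* From any starting point, the reference chain ends stage $k$ at an unsettled point with probability at most
$$Ck^2m_k^{\kappa+q\theta-1}+e^{-k^3}.$$

*Proof:* For integers $j$, let $A_j$ consist of the unsettled grid points with $jT\le J<(j+1)T$, and let $Z_j=\{J\le jT-2k^3T\}$. Only $O(1/T)$ of the $A_j$ are nonempty. We verify the hypothesis of Lemma 5 for each of these.

*Step 1: A partition.* Put $w=T^{1/(1+\nu)}$, so that $w^2\le T\le w$. Let $T'$ and $w'$ be the largest powers of two not exceeding $T$ and $w$. Cut $[0,1]$ at the multiples of $w'$, and also at $2^rT'$ and $1-2^rT'$ for the integers $r\ge0$ with $2^rT'<w'$.

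The resulting closed cells have lengths between $T/2$ and $w$. Neighboring lengths differ by a factor of at most two, and the two end cells have length at most $T$. Call a product of $D$ cells a *block*. Then
$$\sum_{\text{blocks }R}\frac1{\operatorname{vol}R}\le\big(Cw^{-2}+C/T\big)^D\le Cw^{-2D}. \tag{12}$$

*Step 2: Chains of blocks.* Let $v=\nabla J$ if $\nu>0$, and $v=0$ if $\nu=0$. In both cases,
$$J(y)\le J(z)+v(z)\cdot(y-z)+C|y-z|^{1+\nu}.$$
With $C_0=1+\sup|v|$, define for $r=1,2$ the rectangle
$$I_r(z)=\{y\in B:\ |y_l-z_l|\le2rw,\ \ v_l(z)(y_l-z_l)\le rC_0T\text{ for all }l\}.$$
On $I_2(z)$ we have $J\le J(z)+CT$.

The rectangle $I_1(z)$ contains a block $R(z)$ that touches a block containing $z$. Indeed, if $v_l(z)\ge0$, choose the cell immediately to the left of one containing $z_l$, or the first cell if $z_l$ lies in it. If $v_l(z)<0$, make the symmetric choice.

By uniform continuity of $v$, we have $I_1(z)\subset I_2(z')$ whenever $z$ and $z'$ are sufficiently close. In that case $R(z)$ and $R(z')$ can be joined inside $I_2(z')$ by blocks that consecutively share a face.

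Now let $x\in A_j$. The open connected set $U_k(x)$ contains a path from $x$ to a point $z$ with $J(z)<J(x)-3k^3T$. Subdivide the path finely, join the corresponding blocks, and erase loops. We obtain distinct blocks
$$R(x)=R_0,\ R_1,\ \ldots,\ R_e=R(z)\subset Z_j$$
that consecutively share a face. These blocks and $I_1(x)$ all lie in $\Omega_j=\{J\le jT+C_1T\}$, for a constant $C_1$.

*Step 3: Path counting.* Split $G_k$ into its $2^D$ classes modulo $2h\mathbb Z^D$, and fix one class. An *edge* joins two of its points that differ by $2h$ in one coordinate. Let $\mathcal D$ be the sum of the squared increments of $g$ over edges with both ends in $\Omega_j$. Each edge can be traversed in two moves of the chain, and each move serves a bounded number of edges. By (9),
$$\mathcal D\le Ce^{2j}\mathcal E(g). \tag{13}$$

Let $R$ be a rectangle with sides $O(w)$ that contains $|R|$ points of the class. Join each pair of these points by changing the coordinates in order. Each path has $O(w/h)$ edges, and each edge lies on $O(|R|w/h)$ paths. By Cauchy–Schwarz, for any set $\Pi$ of such pairs,
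$$\sum_{(x,y)\in\Pi}(g(x)-g(y))^2\le C(w/h)^2|R|\sum_{\{y,y'\}}(g(y)-g(y'))^2, \tag{14}$$
where the last sum is over the edges used by $\Pi$.

Let $g$ vanish on $Z_j$, and let $g_R$ be its mean over the points of the class in a block $R$. Since $h=o(T)$, we have $|R|\asymp h^{-D}\operatorname{vol}R$. Applying (14) in $R_l\cup R_{l+1}$ gives
$$(g_{R_l}-g_{R_{l+1}})^2\le C(w/h)^2\mathcal D_l/|R_l|,$$
where $\mathcal D_l$ is the part of $\mathcal D$ within these two blocks. Moreover, $\sum_l\mathcal D_l\le C\mathcal D$ and $g_{R_e}=0$. Cauchy–Schwarz and (12) therefore give
$$g_{R(x)}^2\le C(w/h)^2h^Dw^{-2D}\mathcal D\qquad(x\in A_j). \tag{15}$$

Next, for each block $R$, apply (14) in the union of the blocks touching $R$. Use the pairs $(x,y)$ with $x\in A_j$, $R(x)=R$ and $y\in R$. Their paths lie in $I_1(x)\subset\Omega_j$. Dividing by $|R|$ and summing over $R$, we get
$$\sum_x(g(x)-g_{R(x)})^2\le C(w/h)^2\mathcal D, \tag{16}$$
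where $x$ runs over the points of $A_j$ in the class.

Combine (13), (15) and (16), and sum over the classes. As $\mu\le Ce^{-2j}$ on $A_j$, Lemma 5 applies with
$$\Lambda_j=C(w/h)^2\big(1+|A_j|h^Dw^{-2D}\big).$$

*Step 4: The random time.* The sets $A_j$ are disjoint, so summing over the nonempty ones gives
$$\sum_j\Lambda_j\le C(w/h)^2(T^{-1}+w^{-2D})\le CT^{1-q}h^{-2}=Cm_k^{\kappa+q\theta}.$$
On the event (11), the chain cannot visit $A_j$ after hitting $Z_j$, up to time $2m_k$. By Lemma 5, the expected number of unsettled times up to $2m_k$, counted on that event, is at most $Ck^2m_k^{\kappa+q\theta}$. The stage length is independent of the path and uniform on at least $m_k/2$ values. The claim follows from Lemma 4. ■

We can now prove the main result.

**Theorem 1:** Under (A) and (4), the algorithm (5)–(7) has the following properties with probability one.

(i) $J(\pi(n))$ converges to a limit $J_\infty$, and $\operatorname{dist}(\pi(n),M)\to0$.

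(ii) Suppose that, with $q$ as in (1),
$$\kappa+q\theta<1. \tag{17}$$
Then $\operatorname{dist}(\pi(n),\mathcal C)\to0$ for a random terminal set $\mathcal C$. Moreover, there are locally optimal policies $\pi^*(n)$, also approaching $\mathcal C$, such that
$$|J(\pi(n))-J_\infty|+|J(\pi(n))-J(\pi^*(n))|\le n^{-\theta+o(1)}.$$

(iii) Suppose that (17) holds and that $J$ takes finitely many values on the locally optimal policies. Then all policies in $\mathcal C$ are locally optimal and have the same value function $V_\infty$. For all large $n$ and all $i\in S$,
$$0\le V_{\pi(n)}(i)-V_\infty(i)\le n^{-\theta+o(1)}.$$

*Proof:* The assertions are unaffected by finitely many iterates. By Lemma 3, it suffices to prove them for the reference chain started at any stage and any grid point.

(i) By Lemma 4 and the Borel–Cantelli lemma, almost surely, for all large $k$,
$$J(X(n'))\le J(X(n))+\sum_{r\ge k}r^3T_r\qquad(n'\ge n\ge n_k). \tag{18}$$
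Hence $J(X(n))$ converges.

Fix the stage lengths, and write $c(n)$ for the step size at time $n$. By (10), the increment before projection is $-c(n)(\nabla F(X(n))+o(1))$ plus a martingale difference of size $O(h)$. On a run of iterations starting at $n$ with $\sum c\le2$, we have $\sum h^2=\sum cT\le n^{-\theta+o(1)}$. Azuma's maximal inequality and Borel–Cantelli show that the martingale sums over such runs tend to zero uniformly as $n\to\infty$.

Suppose that $X(n)\to x\notin M$ along a subsequence, and let $g=\nabla J(x)$. Fix a small $t>0$, and let $n'$ be the first index with $c(n)+\cdots+c(n'-1)\ge t$.

Since $\Gamma(y)\le\max(y,0)$, a projected coordinate is at most the larger of two quantities: its initial value plus all increments so far, and the largest sum of a final, possibly empty, run of those increments. A symmetric lower bound holds. Thus the chain stays within $Ct+o(1)$ of $x$ between times $n$ and $n'$. If $g_l>0$ and $t$ is small, (8) then gives
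$$X_l(n')\le\max(x_l-tg_l/4,\,0)+o(1).$$
The symmetric inequality holds if $g_l<0$.

Every term of $g\cdot(X(n')-x)$ is therefore at most $o(1)$. A coordinate $l$ that violates the Kuhn–Tucker conditions contributes at most $-tg_l^2/4+o(1)$. For small $t$, it follows that
$$\limsup J(X(n'))\le J(x)-tg_l^2/4+o(t)<J(x).$$
This contradicts the convergence of $J(X(n))$.

(ii) Let $x_k=X(n_{k+1})$ and $U_k=U_k(x_k)$. By Lemma 6 and (17), almost surely $x_k$ is settled for all large $k$. Thus $J$ varies by at most $4k^3T_k$ on $U_k$.

The ratio $T_{k+1}/T_k$ decays exponentially in $k$. So (18) gives
$$J(X(n))\le J(x_k)+o(T_k)\qquad(n\ge n_{k+1}).$$
All steps after time $n_{k+1}$ have length $o(T_k)$. The polygonal path through these iterates therefore remains in $U_k$.

The closure $\overline U_{k+1}$ is connected and contains $x_{k+1}\in U_k$. On it, $J\le J(x_{k+1})+T_{k+1}<J(x_k)+T_k$. Hence $\overline U_{k+1}\subset U_k$. Intersecting over large $k$, the set
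$$\mathcal C=\bigcap_k\overline U_k=\bigcap_kU_k$$
is nonempty, compact and connected. By compactness, $X(n)$ approaches $\mathcal C$, and $J=J_\infty$ on $\mathcal C$. The component of $\{J\le J_\infty\}$ containing $\mathcal C$ lies in every $U_k$, since $J_\infty<J(x_k)+T_k$. It therefore equals $\mathcal C$, so $\mathcal C$ is terminal.

Let $y_k$ minimize $J$ on $\overline U_k$. As $J(y_k)<J(x_k)+T_k$, it lies in the open set $U_k$, and is locally optimal by Lemma 1. For $n$ in stage $k+1$, set $\pi^*(n)=y_k$. The values $J(X(n))$, $J(y_k)$ and $J_\infty$ are all attained in $U_k$. They differ by at most $4k^3T_k=n^{-\theta+o(1)}$.

(iii) The values $J(y_k)$ lie in a finite set and tend to $J_\infty$, so they eventually equal it. Then $J\ge J_\infty$ on the neighborhood $U_k$ of $\mathcal C$. By Lemma 1, every $\pi\in\mathcal C$ is locally optimal.

For $\pi'\in\mathcal C$ near $\pi$, we have $V_{\pi'}\ge V_\pi$ with equal sums, so $V_{\pi'}=V_\pi$. By connectedness, the value function is a constant vector $V_\infty$ on $\mathcal C$. Near $\mathcal C$, the vector $V_\pi-V_\infty$ is nonnegative and sums to $J(\pi)-J_\infty$. The rate follows from (ii). ■

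*Remark:* Under (A) alone, one may take $\gamma=3/8$ and $\kappa=3/4+\theta$ with any $0<\theta<1/(8D)$. For $\nu=0$, the proofs of (ii) and (iii) use only Lipschitz continuity of the data.

The hypothesis in (iii) places no restriction on saddle points. It holds if the data are real analytic near the action sets: an analytic function has finitely many critical values on a compact set [20], and this applies to each face of $B$. The flow control model of [2] is covered, since its costs do not depend on the action and its transition probabilities are entries of a matrix exponential whose exponent is affine in the arrival rate.

## IV. Counterexamples

All examples have one state. Thus $D=N$, and $J$ is a multiple of the one-step cost. Costs are specified up to a positive factor and an additive constant.

We first show why the algorithm of [2] was changed. It maintains two critics $V^1,V^2$. These receive $L$ temporal difference updates with step $b(n)$, at the actions $\Gamma(a(n)\mp\delta\Delta(n))$. The actor increment is $c(n)(V^1_{nL}-V^2_{nL})/(2\delta\Delta(n))$.

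*Proposition 1:* There are step sizes admissible in [2], and an MDP satisfying (A), for which that algorithm stays at distance at least $1/4$ from $M$ with probability at least $1/2$, for every $\delta>0$.

*Proof:* Take $N=1$, cost $a$, $a(0)=1/2$ and symmetric $\Delta(n)=\pm1$. Then $M=\{0\}$. Let $b(n)=(n+1)^{-2/3}$ and $c(n)=c_0/(n+1)$.

Induction gives $|V^1-V^2|\le2\delta/(1-\alpha)$. The values $V^r_{nL}$ are independent of $\Delta(n)$. So the actor increments are martingale differences bounded by $c(n)/(1-\alpha)$. For small $c_0$, Kolmogorov's inequality keeps all their partial sums within $1/8$ of zero with probability at least $1/2$. ■

Using $V^r_{(n+1)L}$ instead does not help. It changes each increment by at most $2Lb(n)c(n)$, and these changes sum to less than $1/8$ for small $c_0$.

Next we show that (17) is sharp.

*Proposition 2:* Let $s=1$, $N\ge1$ and $\nu\in[0,1]$. Suppose that (4) holds and $\kappa+q\theta>1$. There is a $C^1$ cost, with $\nu$-Hölder gradient if $\nu>0$, for which, with positive probability, (5)–(7) has a limit point that belongs to no terminal set.

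*Proof:* For large $k_0$, the algorithm starts stage $k_0$ at each point of $G_{k_0-1}$ with positive probability. By Lemma 3, it suffices to find, for all large $k_0$, one such point from which the reference chain has the stated behavior with probability at least $1/2$.

If $N=1$, then $q=1$ and $\sum_km_kh_k^2<\infty$. Take the cost $-\max(a-1/2,0)^2$, whose only terminal set is $\{1\}$. On $[0,1/4]$, the chain is a projected symmetric random walk. Started at $0$ at a late stage, it stays there with probability at least $1/2$, by Kolmogorov's inequality.

Now let $N\ge2$. Put $\nu'=\nu$ if $\nu>0$, and otherwise let $\nu'>0$ be small. Choose $d\in(N-1,N)$ close to $N$ and $\eta>0$ small, and set $w=T^{(1-\eta)/(1+\nu')}$. Since $mh^2=m^{1-\kappa-\theta}$ and $\kappa+q\theta>1$, the choices can be made so that, for some $\rho>0$,
$$mh^2w^{N+d-2}+w^{N-d}\le CT^\rho. \tag{19}$$

*The cost.* By Assouad's theorem [1, Prop. 4.4], for $1<d<N$ there is a curve $\varphi:[0,1]\to\mathbb R^N$ with $|\varphi(t)-\varphi(t')|\asymp|t-t'|^{1/d}$. Let $H=\{x\in B:x_1\le1/2\}$. After a similarity and passage to a subarc, we may assume that the curve lies in the interior of $B$ and meets $H$ exactly at $\varphi(0)$. Put $E=H\cup\varphi([0,1])$.

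By [21, Ch. VI, Th. 2], there is a function $\varrho\asymp\operatorname{dist}(\cdot,E)$, smooth off $E$, with $|\nabla\varrho|\le C$ and $|\nabla^2\varrho|\le C/\varrho$. These bounds imply that $\varrho^{1+\nu'}$ has a $\nu'$-Hölder gradient.

Choose a closed ball $O$ about $\varphi(1)$, disjoint from $H\cup\varphi([0,2/3])$. Let $\psi\ge0$ be smooth, supported in $O$ and positive at $\varphi(1)$. The cost is
$$f=\varrho^{1+\nu'}-\psi.$$
It vanishes on $H$, is nonpositive on the connected set $E$, and is negative at $\varphi(1)$. Hence no terminal set meets $H$. Rescale $\omega$ and $\mu$ in each stage so that $\mu\asymp1$ on $H$.

*Two estimates.* Outside $O$, we have $\mu\le C$. If in addition the distance to $E$ exceeds $w$, then $\mu\le C\exp(-T^{-\eta}/C)$. The $w$-neighborhood of the curve is covered by $Cw^{-d}$ balls of radius $Cw$. Consequently,
$$h^N\mu\big(G_k\setminus(H\cup O)\big)\le Cw^{N-d}. \tag{20}$$

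Define $g_0=0$ on $H\cup\varphi([0,1/3])$ and $g_0=1$ on $O\cup\varphi([2/3,1])$. For intermediate $t$, put $g_0(\varphi(t))=3t-1$. Then $|g_0(x)-g_0(y)|\le C|x-y|^d$ on $E\cup O$. Extend $g_0$ to $\mathbb R^N$ by a Borel choice of nearest point, and let $g(x)$ be its average over the ball of radius $w$ about $x$.

For large $k$, $g=0$ on a fixed neighborhood of $H$ and $g=1$ on a fixed neighborhood of $O$. Within distance $w$ of the curve, one move changes $g$ by at most $C(h/w)w^d$. All other moves that change $g$ have exponentially small weight. Thus
$$h^N\mathcal E(g)\le Ch^2w^{N+d-2}. \tag{21}$$

*Passing between stages.* Start stage $k_0$ uniformly on $G_{k_0-1}\cap H$. Let $\lambda_k$ be the law of $X(n_k)$, restricted to the event that $X(n_r)\in H$ for all $k_0\le r\le k$. We claim that
$$\lambda_k(x)\le C_2^k\,h_{k-1}^N \tag{22}$$
for a constant $C_2$ independent of $k_0$. This holds at $k=k_0$.

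Assume (22), and run stage $k$ for $t=(h_{k-1}/h_k)^2=4^{2k-1}$ steps. Since $t\delta_k\to0$, (10) bounds the $t$-step probabilities by twice those of the projected symmetric walk.

That walk has a symmetric kernel and independent coordinates. Each coordinate is a folded simple random walk on $\mathbb Z$. The preimage of the coarse grid under the folding has boundedly many points in each interval of length $\sqrt t$. The Gaussian upper bound for binomial probabilities therefore shows that, from any start, the walk is in $G_{k-1}$ at time $t$ with probability at most $Ct^{-N/2}$.

By symmetry of the kernel, the evolved measure is at most $CC_2^kh_k^N$ at each point. It is supported within distance $o(T)$ of $H$, where $\mu\asymp1$ and $g=0$. So it is bounded by $CC_2^kh_k^N\mu$. By invariance of $\mu$, this bound persists for the rest of the stage. Restricting to $H$ gives (22) for $k+1$, if $C_2$ is large.

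*The probability of leaving.* Let $A=\{g=0\}\cap G_k$. The Dirichlet principle [13, Ch. 2] gives
$$\sum_{x\in A}\mu(x)\Pr\nolimits_x(\text{hit }O\text{ before returning to }A)\le\mathcal E(g).$$
Decompose a path that reaches $O$ according to its last preceding visit to $A$. The mass that reaches $O$ in stage $k$ is then at most $CC_2^km_kh_k^N\mathcal E(g)$. Together with (19)–(21), this bounds the mass that ends the stage outside $H$ by $CC_2^kT_k^\rho$.

These bounds are summable, since $\log(1/T_k)\asymp k^2$. For large $k_0$, with probability at least $1/2$, all the points $X(n_k)$ lie in $H$. The same must hold from at least one starting point, and the chain then has a limit point in $H$. ■

Finally, smoothness alone cannot give the conclusion of Theorem 1(iii) for any local search.

*Proposition 3:* Let $s=N=1$. Consider any randomized algorithm that learns about the cost only by evaluating it at finitely many actions per iteration. Suppose that, almost surely for every smooth cost, its steps tend to zero, as do the distances from the current iterate to the actions evaluated. Then for some $C^\infty$ cost it has, with positive probability, a limit point that is not locally optimal.

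*Proof:* Let $f_0\ge0$ be smooth, vanish exactly on the Cantor set $\mathcal K$, and consist of one strictly unimodal bump on each gap. Its local minima are the points of $\mathcal K$. If the algorithm fails on $f_0$, we are done.

Otherwise its limit set is almost surely a connected subset of $\mathcal K$, hence a single point $a_\infty$. The set $\Sigma$ consisting of $a_\infty$ and all evaluated actions is then compact and countable. By Fubini's theorem for the Cantor measure, there is a dense sequence $z_1,z_2,\ldots$ in $\mathcal K$ with $\Pr(z_r\in\Sigma)=0$. Choose open intervals $I_r\ni z_r$ with $\Pr(\Sigma\cap I_r\ne\emptyset)\le2^{-r-1}$.

Subtract from $f_0$ nonnegative bumps supported in the $I_r$ and positive at the $z_r$, small enough that the result $f$ is $C^\infty$. With probability at least $1/2$, the set $\Sigma$ avoids every $I_r$, and the run on $f$ coincides with the run on $f_0$. On this event $f(a_\infty)=0$, while points $z_r$ with $f(z_r)<0$ accumulate at $a_\infty$. ■

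## V. Conclusion

We gave an SPSA actor–critic algorithm that converges almost surely to the Kuhn–Tucker set under continuous differentiability alone. Under (17), it converges to a terminal set and its cost converges at a polynomial rate. Its limit points are then locally optimal whenever there are finitely many locally optimal values.

The exponent $q$ is the best possible for convergence to terminal sets among conditions that depend only on $D$ and $\nu$. The examples that show this have one state, so a smaller exponent may suffice for given $s>1$ and $N$. That question and the case of equality in (17) remain open. The proved rate is slow for large $D$, and no claim is made about numerical performance.
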